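# Byzantine Attackers Bring Back the Condition Number: Tight Round Bounds for Deterministic Distributed Newton-Type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract—Second-order distributed methods are attractive because they are insensitive to conditioning. In this paper, we determine how much of this advantage survives Byzantine attacks. We consider quadratic risks with condition number $\kappa$ in which every worker has a good Hessian and a good local minimizer, so that one round suffices without attackers. We study deterministic algorithms in which a server without data broadcasts one vector per round, and workers may apply arbitrary functions of their Hessians to these vectors and to their minimizers. With $q<m/2$ attackers among $m$ workers, we show that exactly $q+1$ rounds are needed for an excess risk that is bounded uniformly in $\kappa$ and the dimension. We then consider fewer rounds. Suppose that the attackers form a fixed set containing a constant fraction of the workers, and that the dimension is large enough. After $\tau\ln\kappa/\ln\ln\kappa\le q$ rounds, the optimal error in the Hessian norm is $\kappa^{\max(1/2-\tau,0)+o(1)}$ times the error of one honest worker. The lower bound allows arbitrary aggregation rules and replies of unlimited length. It is matched by averaging regularized Newton steps and discarding workers who contradict each other.**

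## I. Introduction

Training data are often spread over many machines that communicate with a parameter server. Since every exchange is slow, the number of communication rounds is a main measure of cost. First-order methods need many rounds when the condition number $\kappa$ of the risk is large. Second-order methods such as DANE [1] and GIANT [2] use local Hessians to reduce this dependence.

Some workers may be Byzantine attackers who send arbitrary messages. Robust first-order methods and their statistical errors have been studied in [3]–[5], among many other works. Cao and Lai [6] made GIANT robust. Their median-based approximate Newton's method (MNM) aggregates gradients and Newton directions by geometric medians and tolerates any minority of attackers. However, its contraction bound is useful only when the local sample size is polynomial in $\kappa$.

Later methods have related costs. The guarantee in [7] needs the fraction of attackers to be $O(1/\sqrt\kappa)$. The similarity-based methods in [8] give the server a trusted approximation of the loss. The methods in [9] broadcast a whole set of candidates for the workers to evaluate. It is natural to ask whether a better aggregation rule could remove $\kappa$ with the resources that MNM uses.

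Existing lower bounds do not answer this question. Those in [4], [5] concern statistical error, and those in [10] count first-order oracle queries. The round lower bounds in [11] allow local second-order computations, but they concern problems that are already hard without attackers.

In this paper, we isolate the cost of the attackers. We consider quadratic risks for which every local Hessian is within a factor $1+\delta$ of the true Hessian $H$, and every local minimizer is within distance $\sigma$ of the optimum in the norm of $H$. Without attackers, the server can copy any local minimizer. We study deterministic algorithms in which the server has no data and broadcasts at most $r$ vectors per round. A worker may apply any function of its Hessian to these vectors and to its minimizer. This class contains MNM, with $r=1$.

Our first result is an exact threshold. With $q<m/2$ attackers, an error of $O(\sigma)$ for all condition numbers and dimensions is attainable if and only if there are at least $\lceil q/r\rceil+1$ rounds. With one round fewer and $m,q,r,\delta$ fixed, the error is $\sigma\kappa^{1/2-o(1)}$, already in dimension $O(\log\kappa)$.

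Our second result describes the trade-off below this threshold. Fix $q/m$, $\delta$ and $r$, and let the set of attackers stay the same in all rounds. Let $T=\lceil\tau\ln\kappa/\ln\ln\kappa\rceil\le q/r$, and let the dimension exceed a threshold of size $\kappa^{o(1)}$. Then the optimal error after $T$ rounds is
$$\sigma\,\kappa^{\max(1/2-\tau,\,0)+o(1)}.$$
We know of no earlier lower bound in which attackers alone make the number of rounds grow with $\kappa$ when exact local solves are allowed. Determinism is essential: a randomized server reaches error $4\sigma$ in $T$ rounds with probability at least $1-(q/m)^T$.

The closest results come from distributed computing. Byzantine agreement needs $q+1$ rounds [12]. Approximate agreement contracts by about $(q/(mT))^T$ in $T$ rounds [13], and this bound extends to graphs [14]. These theorems do not apply here, because a trusted broadcasting server makes agreement trivial. We borrow their chains of neighboring configurations, but place a whole chain inside the eigenspaces of a single problem. We combine it with the rotation technique of Nemirovsky and Yudin [15] and a weighted Hardy inequality. Our matching algorithm uses the player elimination idea of [16].

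The rest of the paper has five parts. Section II gives the model and Section III gives two algorithms. Section IV contains the upper and lower bounds. Section V gives an example with i.i.d. data, and Section VI concludes. Longer proofs are in the appendices.

## II. Model

Write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H^2=x^\top Hx$. Up to additive constants, the population risk and the empirical risk of worker $j\in\{1,\dots,m\}$ are
$$F(\theta)=\tfrac12\|\theta-\theta^*\|_H^2,\qquad f_j(\theta)=\tfrac12\|\theta-x_j\|_{H_j}^2,\qquad \theta\in\mathbb R^d.$$
The parameters $\kappa>1$, $0<\delta\le1$ and $\sigma>0$ below are known.

**Assumption 1.** $I\preceq H\preceq\kappa I$.

**Assumption 2.** For every $j$, we have $H\preceq H_j\preceq(1+\delta)H$ and $\|x_j-\theta^*\|_H\le\sigma$.

For example, consider Gaussian linear regression with unit noise and $n\gtrsim(d+\log m)/\delta^2$ samples per worker. After a rescaling, Assumption 2 holds with high probability with $\sigma^2=O((d+\log m)/n)$, whatever the value of $\kappa$.

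In each of $T$ rounds, the server broadcasts at most $r$ vectors and any number of scalars, and every worker replies. The server then outputs $\hat\theta$. The broadcasts and the output are arbitrary deterministic functions of all earlier replies.

An honest reply of worker $j$ is an arbitrary deterministic function of the broadcasts so far, the eigenvalues of $H_j$, and the vectors
$$H_j^kz,\qquad k\ge0,\quad z\in\{x_j\}\cup\{\text{vectors broadcast so far}\}.\tag{1}$$
Its length is unrestricted. Every function of $H_j$ is a polynomial in $H_j$. Hence (1) permits gradients, Newton directions, regularized local solves, and any compression of their results. This structural assumption is in the spirit of [11]. One iteration of GIANT or MNM takes two rounds with $r=1$, whatever aggregation rules are used.

An unknown fixed set of at most $q$ workers are attackers, where $1\le q<m/2$. They know all data and reply arbitrarily. Put $\alpha=q/m$. We study
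$$\mathcal E_T=\inf_{\text{algorithms}}\ \sup_{\text{problems, attacks}}\ \frac{\|\hat\theta-\theta^*\|_H}{\sigma},$$
where the problems satisfy Assumptions 1 and 2. The optimal worst-case excess risk is then $\sigma^2\mathcal E_T^2/2$.

The model in [6] lets the attackers change between rounds, so our lower bound also holds against such attackers. The guarantees in [6] use the Euclidean error, whereas we use the excess risk, which does not depend on the choice of coordinates. The second algorithm of [6] keeps clean data at the server and is outside our model.

## III. Algorithms

### A. The Case with $T>\lceil q/r\rceil$

With this many rounds, the workers can examine $q$ candidates one batch at a time. This elementary method shows that the range of $T$ in our lower bound cannot be extended.

**Algorithm 1: Sequential testing**

1. In round 1, worker $j$ reports $x_j$. Let $y_j$ be the vector received.
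2. In the next $\lceil q/r\rceil$ rounds, the server broadcasts $y_1,\dots,y_q$. Worker $i$ approves $y$ if $\|y-x_i\|_{H_i}\le2\sqrt{1+\delta}\,\sigma$.
3. The server outputs the first candidate with more than $q$ approvals. If there is none, it outputs $y_{q+1}$.

### B. The Case with an Arbitrary Number of Rounds

With fewer rounds, the server broadcasts an average and asks each worker to repair it. Let $K_1=\sigma$ and $K_{t+1}=\sqrt{1+\delta}\,(K_t+\sigma)+\sigma$, and define
$$C_{j,t}=\{\theta:\|\theta-x_j\|_{H_j}\le K_t-\sigma\}.$$
The Euclidean projection of a point $\theta\notin C_{j,t}$ onto $C_{j,t}$ is the regularized Newton step $\theta-(H_j+\mu I)^{-1}\nabla f_j(\theta)$ for a suitable $\mu\ge0$. It also defines a half-space containing $C_{j,t}$, which the server uses to check the previous replies.

**Algorithm 2: Projection and elimination**

Initialize $\theta_0=0$ and $\mathcal A=\{1,\dots,m\}$. For $t=1,\dots,T$:

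1. The server broadcasts $\theta_{t-1}$.
2. Worker $j$ returns the projection of $\theta_{t-1}$ onto $C_{j,t}$. Let $y_{j,t}$ be the vector received.
3. For $t=1$, worker $i$ *disputes* worker $j$ if $\|y_{i,1}-y_{j,1}\|>2\sigma$. For $t\ge2$, it does so if
$$\langle\theta_{t-1}-y_{i,t},\ y_{j,t-1}-y_{i,t}\rangle>0.\tag{2}$$
4. While some $i\in\mathcal A$ disputes some $j\in\mathcal A$, possibly with $i=j$, the server removes $i$ and $j$ from $\mathcal A$. Call the resulting set $\mathcal A_t$.
5. The server lets $\theta_t$ be the average of $y_{j,t}$ over $j\in\mathcal A_t$.

The output is $\theta_T$.

## IV. Convergence Analysis and Lower Bound

### A. Convergence of the Two Algorithms

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies $\|\hat\theta-\theta^*\|_H\le4\sigma$, even if the attackers change between rounds. If the server may draw fresh random numbers after round 1, then for every $T\ge1$ a $T$-round variant with $r=1$ satisfies this bound with probability at least $1-\alpha^T$.*

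*Proof.* See Appendix A. □

**Theorem 2.** *Under Assumptions 1 and 2, with a fixed set of attackers and $T\ge2$, Algorithm 2 satisfies*
$$\frac{\|\theta_T-\theta^*\|_H}{\sigma}\le2T(1+\delta)^{T/2}+2\sqrt\kappa\left(\frac{1}{T-1}\ln\frac1{1-2\alpha}\right)^{T-1}.\tag{3}$$

*Proof.* See Appendix B. □

### B. Lower Bound

We first give the idea. The workers are divided into $G$ types, and the space is divided into blocks whose curvature rises in small steps from $1$ to $\kappa$. Two neighboring blocks have different curvature for only one type. We keep every broadcast vector spread over all blocks in a fixed proportion. If the server's next vector departs from this proportion, a part of the departure rests on the word of a single type. We corrupt that type and rotate this part so as to restore the proportion, at a smaller amplitude. In the end, the output cannot be correct in both the first block and the last.

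**The blocks.** Let $G\ge2$ be an integer and $L=\lceil\ln\kappa/\ln(1+\delta)\rceil$. We use one of two index sets, each with a constant $\chi$.

- *Cubes:* $\Omega=\{\omega\in\{0,\dots,L\}^G:\max_i\omega_i-\min_i\omega_i\le1\}$ and $\chi=1+\ln G$. Here $|\Omega|\le L2^G$.
- *Path:* $\Omega$ consists of the nonincreasing vectors in the previous set, and $\chi=G$. Here $|\Omega|=GL+1$.

The path gives a smaller dimension, and the cubes give the sharp exponent.

Put $o=(0,\dots,0)$ and $\Omega_k=\{\omega\in\Omega:\sum_i\omega_i=k\}$. An *$i$-edge* is a pair of points of $\Omega$ that differ by one in coordinate $i$ and agree elsewhere. Define
$$s=\frac T{L+T},\qquad\zeta=(1-s)^{1/G},\qquad\pi_\omega=\frac{\zeta^k}{\sqrt{|\Omega_k|}}\quad(\omega\in\Omega_k).$$

Suppose that
$$d\ge(rT+r+3)|\Omega|.\tag{4}$$
Split $\mathbb R^d$ into orthogonal blocks $V_\omega$, $\omega\in\Omega$, each of dimension at least $rT+r+3$. For a function $\phi$ on $\Omega$, let $\phi\cdot y$ denote the vector obtained by multiplying the component of $y$ in each $V_\omega$ by $\phi(\omega)$.

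**The problem.** Choose unit vectors $u_\omega\in V_\omega$ and set
$$R=\sigma\sqrt\kappa,\qquad\gamma_0=\frac\sigma{\sqrt G},\qquad\theta^*=Ru_o,\qquad v=Ru_o+\gamma_0\sum_{\omega\ne o}\pi_\omega u_\omega.$$
On $V_\omega$, let $H$ be multiplication by $\kappa^{(\min_i\omega_i)/L}$, and let $A_i$ be multiplication by $\kappa^{\omega_i/L}$. The loss of *type* $i$ is
$$\tfrac12\|\theta-a_i\|_{A_i}^2,\qquad a_i=\mathbf 1_{\{\omega_i=0\}}\cdot v.$$

We allow each $f_j$ to be an average of such losses, with repetitions permitted. We say that worker $j$ *holds* the types that occur in this average. Then $H_j$ is the average of the corresponding $A_i$, and
$$x_j=\phi_j\cdot v,\qquad\phi_j(\omega)=\frac{\text{average of }\mathbf 1_{\{\omega_i=0\}}}{\text{average of }\kappa^{\omega_i/L}}\in[0,1].\tag{5}$$

Clearly $I\preceq H\preceq\kappa I$. Since $\kappa^{1/L}\le1+\delta$, we also have $H\preceq H_j\preceq(1+\delta)H$. Moreover, $\phi_j(o)=1$, and $\phi_j$ vanishes outside $\Omega_0\cup\dots\cup\Omega_{G-1}$. On the blocks of these layers, $H$ is the identity. Therefore
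$$\|x_j-\theta^*\|_H^2\le\gamma_0^2\sum_{k=1}^{G-1}\zeta^{2k}\le\sigma^2.\tag{6}$$
Thus Assumptions 1 and 2 hold. They also hold for the problem $\mathcal I(Q)$ obtained by rotating everything by an orthogonal matrix $Q$.

**Certificates.** A *certificate* consists of a number $0<\gamma\le\gamma_0$ and unit vectors $u_\omega\in V_\omega$. The vector $u_o$ never changes. The other $u_\omega$ will be updated, while $v$ and the problem stay as defined above. Put $w_o=R$ and $w_\omega=\gamma\pi_\omega$ for $\omega\ne o$, and define
$$\beta_\omega(y)=\frac{\langle u_\omega,y\rangle}{w_\omega},\qquad Dy=\Big(w_\omega\big(\beta_\omega(y)-\beta_o(y)\big)\Big)_{\omega\ne o}.$$
We call $y$ *flat* if $\beta_\omega(y)$ does not depend on $\omega$. The vector $v$ is flat for the initial certificate, which has $\gamma=\gamma_0$.

Let $\mathcal L_i$ be the subspace of vectors $y$ for which $\beta_\omega(y)$ takes equal values at the two ends of every $i$-edge. The first lemma shows that a vector far from being flat is far from some $\mathcal L_i$.

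**Lemma 1.** *For every certificate and every $y\in\mathbb R^d$,*
$$\|Dy\|^2\le\frac{4\chi G}{s^2}\sum_{i=1}^G\operatorname{dist}(y,\mathcal L_i)^2.$$

*Proof.* See Appendix C. □

For a set $S$ of types and a list $\mathcal P$ of vectors, let $\mathcal W(S,\mathcal P)$ be the span of all $\phi\cdot p$, where $p\in\mathcal P$ and $\phi(\omega)$ depends only on $(\omega_i)_{i\notin S}$. Suppose that $\mathcal P$ contains $v$ and the broadcast vectors. By (5), this space then contains the vectors (1) of every worker who holds no type in $S$.

The next lemma gives one step of the attack. Put $\Lambda=4G\sqrt{\chi r^3}/s$.

**Lemma 2.** *Suppose that all vectors in $\mathcal P$ are flat for a certificate with parameter $\gamma$. Let $P$ be a $d\times r'$ matrix, where $r'\le r$ and $|\mathcal P|+r'\le rT+2$. Then there exist*

1. *a set $S$ of at most $r'$ types,*
2. *an orthogonal matrix $O$ that fixes every vector of $\mathcal W(S,\mathcal P)$, and*
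3. *a certificate with parameter $\gamma/\sqrt{1+\Lambda^2}$ for which all vectors in $\mathcal P$ and all columns of $OP$ are flat.*

*Proof.* See Appendix D. □

Applying this lemma once per round gives the following result.

**Proposition 1.** *Suppose that (4) holds, and fix the averages that define $f_1,\dots,f_m$. For every $T$-round algorithm of Section II, there are an orthogonal matrix $Q$, a set $S$ of at most $r(T-1)+1$ types, and an attack on $\mathcal I(Q)$ by the workers holding a type in $S$, such that*
$$\|Q^\top\hat\theta-Ru_o\|_H\ge\sigma\sqrt{\frac\kappa{2G}}\;\rho^T,\qquad\rho=\frac{T}{14\,G\,(L+T)\sqrt{\chi r^3}}.\tag{7}$$

*Proof.* See Appendix E. □

We can now state the main theorem.

**Theorem 3.** *Let $1\le T\le\lceil q/r\rceil$, $G=\lceil2rT/\alpha\rceil$ and $L=\lceil\ln\kappa/\ln(1+\delta)\rceil$. In the model of Section II,*
$$\mathcal E_T\ge\sqrt{\frac\kappa{2G}}\left(\frac{\alpha}{35\,r^{5/2}(L+T)\sqrt\chi}\right)^T.\tag{8}$$
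*This holds with $\chi=G$ if $d\ge(rT+r+3)(GL+1)$, and with $\chi=1+\ln G$ if $d\ge(rT+r+3)L2^G$.*

*Proof.* Put $k=r(T-1)+1$, so that $k\le\min(q,rT)$. We have $G\lfloor q/k\rfloor\ge Gq/(2k)\ge m$. Hence we can give each worker one type, using each type at most $\lfloor q/k\rfloor$ times. The attack of Proposition 1 then uses at most $q$ workers, and the left side of (7) is the error in the problem $\mathcal I(Q)$. Finally, $rT/\alpha>2$ gives $G\le2.5\,rT/\alpha$, which turns (7) into (8). □

### C. The Optimal Number of Rounds

**Corollary 1.** *Fix $m,q,r$ and $\delta$. If $T\ge\lceil q/r\rceil+1$, then $\mathcal E_T\le4$ for all $\kappa$ and $d$. If $T\le\lceil q/r\rceil$, then $\mathcal E_T=\Omega\big(\sqrt\kappa/(\ln\kappa)^T\big)$ as $\kappa\to\infty$, in a dimension $d=O(\ln\kappa)$.*

*Proof.* Combine Theorem 1 with the first case of Theorem 3. □

One round of Algorithm 2 already gives $\mathcal E_1\le1+2\sqrt\kappa$, by the argument in Appendix B. For a fixed number of workers and $r=1$, the optimal error therefore stays at $\sigma\kappa^{1/2+o(1)}$ through round $q$ and drops to at most $4\sigma$ in round $q+1$.

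**Corollary 2.** *Fix $\alpha\in(0,1/2)$, $\delta$, $r$ and $\tau>0$. Let $\kappa\to\infty$ with $T=\lceil\tau\ln\kappa/\ln\ln\kappa\rceil$ and $q\ge rT$. Suppose that $d$ is at least the second threshold in Theorem 3, which is $\kappa^{o(1)}$. Then, against a fixed set of attackers,*
$$\mathcal E_T=\kappa^{\max(1/2-\tau,\,0)+o(1)}.$$

*Proof.* Here $G=O(T)=o(\ln\kappa)$ and $L=\Theta(\ln\kappa)$. With $\chi=1+\ln G$, the base of the power in (8) is $(\ln\kappa)^{-1+o(1)}$. Hence $\mathcal E_T\ge\kappa^{1/2-\tau-o(1)}$.

Also $\mathcal E_T\ge1$, because the data $H_j=I$, $x_j=0$ are consistent with $H=I$ and with two opposite vectors $\theta^*$ of length $\sigma$.

In (3), the first term is $\kappa^{o(1)}$ and the second is $\kappa^{1/2-\tau+o(1)}$. □

## V. An Example with I.I.D. Data

The problem in Theorem 3 is chosen after the algorithm. For algorithms such as MNM, a single distribution suffices.

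Call an algorithm *rotation-equivariant* if applying any orthogonal map to the data and to the attackers' replies applies the same map to all broadcast vectors, honest replies and the output, and leaves all scalars unchanged. MNM started at the origin has this property if ties in the geometric median are resolved by the midpoint.

Let $r=1$ and $G=\lceil6nT/\alpha\rceil$, and use the path construction in dimension $d\ge(T+4)(GL+1)$. Let one sample be the loss of a uniformly random type. Each $f_j$ is the average of $n$ independent samples, and $F$ is the expected loss. The losses are finitely many quadratics with Hessians between $I$ and $\kappa I$, so the convexity, smoothness and tail assumptions of [6] hold.

**Corollary 3.** *For this distribution, every local minimizer has excess risk at most $\sigma^2$. Consider any rotation-equivariant $T$-round algorithm of Section II with $r=1$. With probability at least $1-G2^{-q/T}$ over the samples, there is an attack by at most $q$ workers, chosen with knowledge of the samples, for which*
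$$\sqrt{2\big(F(\hat\theta)-\min F\big)}\ge\sigma\left[\sqrt{\frac\kappa{2G}}\left(\frac T{14\,G^{3/2}(L+T)}\right)^T-1\right].$$

*Proof.* The minimizer $\bar\theta$ of $F$ also has the form (5). The calculation in (6) gives both $\|\bar\theta-Ru_o\|_H\le\sigma$ and $\|x_j-\bar\theta\|_H\le\sigma$. Since $H\preceq\nabla^2F\preceq2H$, the first claim follows.

The number of workers holding a given type is binomial with mean at most $mn/G\le q/(6T)$. By the Chernoff bound, it exceeds $q/T$ with probability at most $2^{-q/T}$. Outside the union of these $G$ events, Proposition 1 uses at most $q$ workers.

By equivariance, applying $Q^\top$ to the attack gives an attack on the unrotated data with $\|\hat\theta-Ru_o\|_H$ bounded below as in (7). The triangle inequality and $\nabla^2F\succeq H$ finish the proof. □

For fixed $\alpha$ and $\delta$, this bound remains polynomial in $\kappa$ until $T$ is of order $\ln\kappa/\ln(n\ln\kappa)$. The stated probability is close to one when $q$ is much larger than $T\ln G$.

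## VI. Conclusion

We have shown that Byzantine attackers make the round complexity of deterministic broadcast Newton-type methods depend on the condition number, even when every honest worker can solve the problem alone. In this class, we have found the exact number of rounds needed to remove the dependence. We have also found the optimal exponent of $\kappa$ for fewer rounds against a fixed set of attackers.

The optimal exponent against changing attackers remains open, since Algorithm 2 removes workers permanently. Our lower bound also does not cover private messages from the server, or workers who apply their Hessians to vectors outside (1).

## Appendix A: Proof of Theorem 1

If $y_j=x_j$, then $\|y_j-x_i\|_{H_i}\le2\sqrt{1+\delta}\,\sigma$ for every $i$. Such a candidate receives at least $m-q>q$ approvals.

Conversely, a candidate $y$ with more than $q$ approvals has the approval of an honest worker $i$. Hence
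$$\|y-\theta^*\|_H\le\|y-x_i\|_{H_i}+\sigma\le(2\sqrt2+1)\sigma<4\sigma.$$
If $y_1,\dots,y_q$ are all rejected, they were all falsified, so $y_{q+1}=x_{q+1}$.

For the randomized variant, draw $T$ independent uniform indices after round 1. Test the first $T-1$ candidates and use the last as the default. The same argument applies unless all $T$ candidates were falsified, which has probability at most $\alpha^T$.

## Appendix B: Proof of Theorem 2

Let $B_t=\{\theta:\|\theta-\theta^*\|_H\le K_t\}$. Assumption 2 gives $C_{j,t}\subseteq B_t\subseteq C_{i,t+1}$ for all $i,j$.

Honest workers never dispute each other. In round 1, this follows from $C_{j,1}=\{x_j\}$ and $H\succeq I$. In later rounds, $y_{j,t-1}\in C_{i,t}$, so the optimality condition for the projection excludes (2). Each removal therefore deletes at least one attacker and at most one honest worker. At least $m-2q$ honest workers remain throughout.

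Let $\Delta_t$ be the Euclidean diameter of $\{y_{j,t}:j\in\mathcal A_t\}$, so that $\Delta_1\le2\sigma$. For $t\ge2$, let $z$ be the average of the previous replies $y_{j,t-1}$ over $j\in\mathcal A_t$. No dispute remains in $\mathcal A_t$. Averaging the negation of (2) over $j$ gives
$$\langle\theta_{t-1}-y_{i,t},\ z-y_{i,t}\rangle\le0\qquad(i\in\mathcal A_t).$$
Thus these $y_{i,t}$ lie in the ball that has the segment $[\theta_{t-1},z]$ as a diameter, and $\Delta_t\le\|\theta_{t-1}-z\|$.

Put $\epsilon_t=1-|\mathcal A_t|/|\mathcal A_{t-1}|$. If $\epsilon_t=0$, then $z=\theta_{t-1}$. Otherwise $\theta_{t-1}=(1-\epsilon_t)z+\epsilon_tz'$, where $z'$ averages $y_{j,t-1}$ over $\mathcal A_{t-1}\setminus\mathcal A_t$. In both cases, $\Delta_t\le\epsilon_t\Delta_{t-1}$.

Since $\epsilon_t\le\ln(|\mathcal A_{t-1}|/|\mathcal A_t|)$, we have $\sum_{t=2}^T\epsilon_t\le\ln\frac1{1-2\alpha}$. The inequality of arithmetic and geometric means gives
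$$\Delta_T\le2\sigma\left(\frac1{T-1}\ln\frac1{1-2\alpha}\right)^{T-1}.$$

The output is within Euclidean distance $\Delta_T$ of an honest reply, which lies in $B_T$. Hence $\|\theta_T-\theta^*\|_H\le K_T+\sqrt\kappa\,\Delta_T$. Induction gives $K_t\le(2t-1)(1+\delta)^{(t-1)/2}\sigma$, and (3) follows.

## Appendix C: Proof of Lemma 1

Write $k=G\ell+i$ with $1\le i\le G$. For the cubes, each point of $\Omega_{k-1}$ has $G-i+1$ neighbors in $\Omega_k$, and each point of $\Omega_k$ has $i$ neighbors in $\Omega_{k-1}$. For the path, both numbers equal one.

Let $M_k$ be the number of edges between these two layers, and put $\nu_k=(|\Omega_{k-1}|+|\Omega_k|)/M_k$. Then $\nu_k=\frac1{G-i+1}+\frac1i$ for the cubes and $\nu_k=2$ for the path. In both cases, any $G$ consecutive values of $\nu_k$ sum to at most $2\chi$. Since $\zeta^G=1-s$,
$$\sum_{l=1}^k\zeta^{k-l}\nu_l\le\frac{2\chi}s,\qquad\frac1{1-\zeta}\le\frac Gs.\tag{9}$$

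Abbreviate $\beta_\omega=\beta_\omega(y)$. Let $b_k$ be the root mean square of $\beta_\omega-\beta_o$ over $\Omega_k$. Let $g_k$ be the root mean square of $\beta_\omega-\beta_{\omega'}$ over the edges between $\Omega_{k-1}$ and $\Omega_k$.

The ends of a uniformly random edge are uniform in their layers. Minkowski's inequality therefore gives $b_k\le b_{k-1}+g_k$, with $b_0=0$. By the Cauchy–Schwarz inequality and (9),
$$\zeta^{2k}b_k^2\le\Big(\sum_{l=1}^k\zeta^{k-l}\zeta^lg_l\Big)^2\le\frac{2\chi}s\sum_{l=1}^k\zeta^{k-l}\frac{\zeta^{2l}g_l^2}{\nu_l}.$$
Summing over $k$ and using (9) again, we obtain
$$\|Dy\|^2=\gamma^2\sum_k\zeta^{2k}b_k^2\le\frac{2\chi G}{s^2}\sum_k\frac{\gamma^2\zeta^{2k}g_k^2}{\nu_k}.\tag{10}$$

We have $w_\omega\ge\gamma\pi_\omega$ for every $\omega$, including $o$. An edge between $\Omega_{k-1}$ and $\Omega_k$ thus satisfies $w_\omega^{-2}+w_{\omega'}^{-2}\le\gamma^{-2}\zeta^{-2k}M_k\nu_k$. So the last sum in (10) is at most
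$$\sum_{\text{edges }\{\omega,\omega'\}}\frac{(\beta_\omega-\beta_{\omega'})^2}{w_\omega^{-2}+w_{\omega'}^{-2}}.\tag{11}$$

Let $z_i$ be the projection of $y$ onto $\mathcal L_i^\perp$. Replacing $y$ by $z_i$ does not change the difference across an $i$-edge. By Cauchy–Schwarz, the term of such an edge in (11) is at most $\langle u_\omega,z_i\rangle^2+\langle u_{\omega'},z_i\rangle^2$.

Each point lies on at most two $i$-edges, and the vectors $u_\omega$ are orthonormal. Hence (11) is at most $2\sum_i\|z_i\|^2$, which proves the lemma.

## Appendix D: Proof of Lemma 2

*Step 1: choosing the types.* Let $\Pi_i$ be the orthogonal projection onto $\mathcal L_i^\perp$. Write each matrix $P^\top\Pi_iP$ as a sum of $r'$ matrices $zz^\top$ with $z\in\mathbb R^{r'}$.

Among these at most $rG$ vectors, choose a basis of their span with maximal volume, that is, a barycentric spanner [17]. By Cramer's rule, each of the vectors is a combination of the basis vectors with coefficients in $[-1,1]$. Let $S$ consist of the types that supply a basis vector, so that $|S|\le r'$.

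Put $\mathcal L_S=\bigcap_{i\in S}\mathcal L_i$, which is $\mathbb R^d$ if $S$ is empty. Let $N$ be obtained by projecting the columns of $P$ onto $\mathcal L_S^\perp$. For $c\in\mathbb R^{r'}$, Cauchy–Schwarz gives
$$\sum_{i=1}^G\|\Pi_iPc\|^2\le r^2G\sum_{i\in S}\|\Pi_iPc\|^2\le r^3G\|Nc\|^2.$$
Also $\sum_i\|\Pi_iNc\|^2\le G\|Nc\|^2$. By Lemma 1, both $\|DPc\|$ and $\|DNc\|$ are at most $\frac\Lambda2\|Nc\|$. Hence the matrix $E=\Lambda^{-1}D(P-N)$ satisfies $E^\top E\preceq N^\top N$.

*Step 2: the orthogonal map.* The list $\mathcal P$, the columns of $P$ and the vector $u_\omega$ impose at most $rT+3$ orthogonality conditions in each block $V_\omega$. We can therefore choose unit vectors $e_\omega\in V_\omega$ for $\omega\ne o$, and an $r$-dimensional subspace $Z\subseteq V_o$, that are orthogonal to all of these vectors.

Each of these new directions lies in a single block, so it is orthogonal to all of $\mathcal W(S,\mathcal P)$. It is also orthogonal to the range of $N$, because $\mathcal L_S^\perp\subseteq\operatorname{span}\{u_\omega\}$.

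Choose a linear map $U:\mathbb R^{r'}\to Z$ with $U^\top U=N^\top N-E^\top E$, and define
$$Jc=Uc-\sum_{\omega\ne o}(Ec)_\omega\,e_\omega.$$
Then $J^\top J=N^\top N$, and the ranges of $J$ and $N$ are orthogonal. So there is an orthogonal matrix $O$ that exchanges $Nc$ with $Jc$ for every $c$ and fixes all vectors orthogonal to both ranges.

Suppose that $p$ is flat and that $\phi$ depends only on coordinates outside $S$. Then $\beta_\omega(\phi\cdot p)=\phi(\omega)\beta_o(p)$, which is constant across every $i$-edge with $i\in S$. Thus $\mathcal W(S,\mathcal P)\subseteq\mathcal L_S$. This space is therefore orthogonal to both ranges, and $O$ fixes it pointwise.

The range of $P-N$ also lies in $\mathcal L_S$ and is orthogonal to the new directions. Hence $OP=P-N+J$.

*Step 3: the new certificate.* Put
$$\gamma'=\frac\gamma{\sqrt{1+\Lambda^2}},\qquad u'_\omega=\frac{u_\omega+\Lambda e_\omega}{\sqrt{1+\Lambda^2}}\quad(\omega\ne o).$$
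The new functionals are $\beta'_o=\beta_o$ and
$$\beta'_\omega(y)=\beta_\omega(y)+\Lambda\langle e_\omega,y\rangle/w_\omega\qquad(\omega\ne o).$$
They agree with the old ones on $\mathcal P$, so these vectors stay flat. For $y=OPc$ and $\omega\ne o$, the definitions of $E$ and $D$ give
$$\beta'_\omega(y)=\beta_\omega\big((P-N)c\big)-\Lambda(Ec)_\omega/w_\omega=\beta_o\big((P-N)c\big)=\beta'_o(y).$$
Thus the columns of $OP$ are flat.

## Appendix E: Proof of Proposition 1

We construct a transcript round by round, together with orthogonal matrices $Q_t$ and sets of types $S_t$. Treat the output as a single vector broadcast in round $T+1$. Let $\mathcal P_t$ consist of $v$ and the vectors $Q_t^\top p$, where $p$ ranges over the vectors broadcast in rounds $1,\dots,t$. We maintain two properties.

- **(a)** All vectors in $\mathcal P_t$ are flat for a certificate with parameter $\gamma_0(1+\Lambda^2)^{-(t-1)/2}$.
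- **(b)** If a worker holds no type in $S_t$, its recorded replies before round $t$ are its honest replies in $\mathcal I(Q_t)$ to the recorded broadcasts.

The first broadcast does not depend on the problem. Choose $Q_1$ so that $Q_1^\top$ maps its vectors into $V_o\cap u_o^\perp$, where every $\beta_\omega$ vanishes. With $S_1=\emptyset$, both properties hold for $t=1$.

In round $t\le T$, record for every worker its honest reply in $\mathcal I(Q_t)$. These replies determine the next broadcast. Apply Lemma 2 to $\mathcal P_t$ and to the matrix $P$ whose columns are $Q_t^\top p$ for the new vectors $p$. Set
$$Q_{t+1}=Q_tO^\top,\qquad S_{t+1}=S_t\cup S.$$
Since $O$ fixes $\mathcal P_t$, the list $\mathcal P_{t+1}$ consists of $\mathcal P_t$ and the columns of $OP$. This proves (a).

For (b), consider a worker holding no type in $S_{t+1}$, and let $H_j,x_j$ denote its unrotated data. Through round $t$, its vectors (1) in $\mathcal I(Q_t)$ are $Q_tH_j^kz$, where $z=x_j$ or $z=Q_t^\top p$ for an earlier broadcast $p$. Both $z$ and $H_j^kz$ belong to $\mathcal W(S,\mathcal P_t)$, which $O$ fixes. So these vectors are the same in $\mathcal I(Q_{t+1})$. The eigenvalues are also the same. Its honest replies through round $t$ are therefore unchanged, which proves (b).

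Now put $Q=Q_{T+1}$ and $S=S_{T+1}$, so that $|S|\le r(T-1)+1$. Run the algorithm on $\mathcal I(Q)$, and let the workers holding a type in $S$ send their recorded replies. By (b) and determinism, this run reproduces the transcript.

By (a), the vector $y=Q^\top\hat\theta$ is flat for the final certificate, say with $\beta_\omega(y)=c$ for all $\omega$. Let $\gamma$ be the parameter of this certificate, and put $X=\sqrt\kappa\,\gamma\,\zeta^{GL}\le R$. The matrix $H$ equals $I$ on $V_o$ and $\kappa I$ on the block of $(L,\dots,L)$, whose weight is $\gamma\zeta^{GL}$. These two blocks give
$$\|y-Ru_o\|_H^2\ge R^2(c-1)^2+X^2c^2\ge X^2/2.$$

Finally, $\zeta^{GL}=(1+T/L)^{-L}\ge e^{-T}$ and $\sqrt{1+\Lambda^2}\le5G\sqrt{\chi r^3}/s$. Since $5e<14$, we obtain $X\ge\sigma\sqrt{\kappa/G}\,\rho^T$. This proves (7).
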